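# PageRank under Random Bad Links: Sharp Bounds in Terms of the Number of Outlinks

Claude

*Autonomous unpublished manuscript*

**Abstract**—When a proportion $\delta$ of the links of a web go bad, the standard bound on the change of the PageRank value is $2\delta/\alpha$, where $\alpha$ is the teleportation probability. The number of outlinks does not enter this bound. It is determined here how it enters when the links fail at random. Let an arbitrary directed web have $n$ pages with at least $d$ outlinks each, and let each link fail independently with probability $\delta\le 1/2$. Then the total importance score of any fixed group of pages changes by $O(\delta/(\alpha d^2))$ in mean square. The whole vector changes by $O(\delta\kappa)$ in expected squared Hellinger distance, where

$$\kappa=\min\Big\{\frac1\alpha,\ \frac{1}{\alpha d^2}+\frac{\log n}{\log(2+\alpha d^2\log n)}\Big\}.$$

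No mixing, expansion or reversibility is assumed. Both bounds, capped at 1, are attained up to absolute constants when $\alpha\le1/2$ and $n\ge\max\{C_0d^2,1/(\alpha d)\}$, with $C_0$ an absolute constant. Unequal failure probabilities are treated as well.

**Index Terms**—PageRank, robustness, random link failures, last-exit decomposition.

## I. INTRODUCTION

Hyperlinks break, and a ranking computed from the accessible links is useful only if it is close to the ranking of the intact web. For PageRank [1], this also concerns the distributed algorithms of [2], [3], which can at best find the PageRank value of the web on which they are run.

Consider a directed graph on the pages $\mathcal V=\{1,\dots,n\}$, $n\ge2$, without multiple links. Denote by $O_u$ the set of outlinks of page $u$, and set $n_u=|O_u|$. A dangling page is given artificial links to all $n$ pages. The link matrix $H$ has entries $H_{vu}=1/n_u$ for $v\in O_u$ and zero otherwise. For a damping factor $\alpha\in(0,1)$, which as in [2] is the teleportation probability, the PageRank value is the probability vector satisfying

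$$x=(1-\alpha)Hx+\frac{\alpha}{n}1_n .$$

Let $\tilde H$ and $\tilde x$ be the link matrix and the PageRank value after the bad links are removed. Lei and Chen [2, Section IV] prove

$$\|\tilde x-x\|_1\le\frac{1-\alpha}{\alpha}\|(\tilde H-H)x\|_1. \tag{1}$$

They deduce a bound of order $\delta/\alpha$ when each page loses at most a proportion $\delta$ of its outlinks, and conclude that a small $\alpha$ makes the ranking sensitive. The numbers $n_u$ cancel in their calculation, so a page with a thousand outlinks is credited with no more robustness than a page with ten. This raises the question of whether redundant links protect the ranking, and how many are needed to compensate for a small $\alpha$.

Bounds of the type (1) go back to [4], [5]. The worst choice of fragile links for a given page is studied in [6]. Localized and adversarial perturbations are treated in [7], [8] by means of mixing times and spectral gaps. For independent random links, Kenter [9] proves concentration of the stationary distribution when the degrees grow polynomially. His bound involves the spread of the degrees, the spread of the stationary distribution, and a singular value gap of the random chain. Undirected random graphs with good expansion are treated in [10].

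The closest results without structural assumptions come from reinforcement learning [11], [12]. If a chain is estimated from $N$ independent transitions per state, the normalized discounted value has squared error of order $1/(\alpha N)$, up to logarithms, once $N$ exceeds about $1/\alpha$. This is optimal over all chains. By analogy, one would expect about $1/\alpha$ outlinks per page to be needed.

In this note we show that about $\alpha^{-1/2}$ outlinks are what is needed. Suppose that every page has at least $d$ outlinks and that each link fails independently with probability $\delta\le1/2$. Put

$$\tau=\frac1{\alpha d^2},\qquad \kappa_0=\tau+\frac{\log n}{\log(2+\tau^{-1}\log n)},\qquad \kappa=\min\{1/\alpha,\kappa_0\}. \tag{2}$$

We prove the following.

1. The total score of any fixed group of pages changes by $O(\delta\tau)$ in mean square. Thus if $d\gg\alpha^{-1/2}$, half of all links may fail with little effect on that score.
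2. The whole vector changes by $O(\delta\kappa)$ in expected squared Hellinger distance. In particular, $d\ge\alpha^{-1/2}$ gives $\kappa=O(\log n/\log\log n)$, however small $\alpha$ is.
3. Both bounds, capped at 1, are sharp for $\alpha\le1/2$ and $n\ge\max\{C_0d^2,1/(\alpha d)\}$. In this range, $\mathbb E\|\tilde x-x\|_1$ tends to zero uniformly over all such webs if and only if $\delta\kappa\to0$.
4. If the failure probabilities are at most $\delta$ and differ by at most $\sigma$ within each page, both bounds acquire a term $\sigma^2/\alpha$. This term is sharp for $\alpha\le1/2$ and $n\ge C_0d/\alpha^2$.

The main tool is an inequality for the last exits of a killed Markov chain, which appears to be new.

Section II describes the failure model, and Section III proves the last-exit inequality. The upper bounds are established in Section IV. Section V gives the examples that attain them, and Section VI concludes.

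## II. RANDOM BAD LINKS

Links are written $e=(u,v)$. In any sum over $e$, the letters $u$ and $v$ denote its tail and head. We use the following conditions.

**B1:** $n_u\ge d\ge1$ for all $u$, artificial links included.

**B2:** Each link $e$ is bad with probability $\delta_e\le\delta\le1/2$, independently of the others. Artificial links are never bad. Moreover, $|\delta_{uv}-\delta_{uv'}|\le\sigma$ for all $u$ and all $v,v'\in O_u$.

A page that loses all its outlinks becomes dangling. The case $\sigma=0$ allows the failure probability to depend on the page, so it includes failures confined to a subset of pages, as in [2].

If a proportion $\phi$ of the outlinks of $u$ are bad, the $u$th column of $H$ changes by at most $2\phi$ in $\ell_1$ norm. Hence (1) gives

$$\mathbb E\|\tilde x-x\|_1\le2\delta/\alpha. \tag{3}$$

For a vector $y$, a function $h$ and a set $W$, write $y(h)=\sum_zy_zh(z)$ and $y(W)=\sum_{z\in W}y_z$. We compare probability vectors by the triangular discrimination

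$$D(y,x)=\sum_z\frac{(y_z-x_z)^2}{y_z+x_z}.$$

It lies within a factor 2 of the squared Hellinger distance $\sum_z(\sqrt{y_z}-\sqrt{x_z})^2$, and it satisfies

$$\tfrac12\|y-x\|_1^2\le D(y,x)\le\|y-x\|_1. \tag{4}$$

The *surfer* starts at a uniformly chosen page. At each step it stops with probability $\alpha$, and otherwise follows a uniformly chosen outlink. Denote its path by $X_0,\dots,X_\zeta$. The endpoint $X_\zeta$ has law $x$. Let $p_u$ be the law of the endpoint when $X_0=u$. Then

$$p_u=\alpha1_{\{u\}}+(1-\alpha)\bar p_u,\qquad \bar p_u:=\frac1{n_u}\sum_{v\in O_u}p_v .$$

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and logarithms are natural.

## III. AN INEQUALITY FOR LAST EXITS

Consider a finite Markov chain with a substochastic transition matrix $(P_{uv})$ and an arbitrary initial law, killed in finite expected time. Visits at time 0 are counted. We use the following notation.

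- $a_u$ is the probability that $u$ is ever visited.
- $g_u$ is the expected number of visits to $u$ when the chain starts at $u$.
- $m_u=a_ug_u$ is the expected number of visits to $u$, and $T=\sum_um_u$.
- $f_e=m_uP_e$ is the expected number of traversals of $e$.
- $\rho(v,u)$ is the probability that the chain started at $v$ never visits $u$.
- $w_e=g_uP_e\,\rho(v,u)$ is the probability that the chain started at $u$ leaves $u$ for the last time through $e$.

The strong Markov property gives $\rho(y,u')\le\rho(y,u)+\rho(u,u')$. For the surfer, $P_e=(1-\alpha)/n_u$, $T=1/\alpha$ and $x_u=\alpha m_u$.

**Lemma 3.1:** Let $\varepsilon>0$ and $B=\sum_{e:P_e>\varepsilon}f_e$. Then

$$\sum_{e:\,P_e\le\varepsilon}a_u\big(w_e^2-(18P_e)^2\big)_+\le11\,\varepsilon(\varepsilon T+B). \tag{5}$$

Moreover, for every $\gamma>0$,

$$\sum_{e:\,P_e\le\varepsilon,\ g_u\ge\gamma}a_uw_e^2\le11\,\varepsilon(\varepsilon T+B)+324\,\varepsilon T/\gamma. \tag{6}$$

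*Proof:* Fix $\eta\in(0,1)$. We partition $U=\{u:g_u\ge18/\eta\}$ into clusters by a greedy covering of Vitali type. Among the states of $U$ not yet assigned, choose a *center* $o$ with the largest $g_o$. Let its cluster $U_o$ consist of the unassigned states $u\in U$ with $\rho(u,o)\le\eta/4$ and $\rho(o,u)\le\eta/4$. Repeat until $U$ is exhausted. Then $g_u\le g_o$ on $U_o$, and distinct centers satisfy

$$\max\{\rho(o,o'),\rho(o',o)\}>\eta/4. \tag{7}$$

*Step 1: The centers are seldom visited.* We claim that

$$\sum_om_o\le2(\varepsilon T+B). \tag{8}$$

An *excursion* from $o$ runs from a visit to $o$ until the next visit, or until the chain is killed. Call it *long* if it meets $\{y:\rho(y,o)>\eta/4\}$. At the moment an excursion first meets this set, it has conditional probability at least $\eta/4$ of being the last excursion from $o$. There is at most one last excursion, and there is none unless $o$ is visited. So the expected number of long excursions from $o$ is at most $4a_o/\eta$.

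Consider a visit to a center $o$ that is not the first visit to $o$, and let $o'$ be the center visited most recently before it. By (7), at least one of the following holds.

(i) $o'=o$. At each time, the most recent center is a single state determined by the past. The step to it either has probability at most $\varepsilon$ or is counted in $B$. The expected total number of such visits is therefore at most $\varepsilon T+B$.

(ii) $\rho(o',o)>\eta/4$. Then the visit ends a long excursion from $o$.

(iii) $\rho(o,o')>\eta/4$. Then the visit belongs to a long excursion from $o'$, and it is the first visit to another center during that excursion.

Each long excursion accounts for at most one visit of type (ii) and one of type (iii). Adding the first visits, and using $a_o=m_o/g_o\le\eta m_o/18$, we obtain

$$\sum_om_o\le\varepsilon T+B+\Big(1+\frac8\eta\Big)\sum_oa_o\le\varepsilon T+B+\frac12\sum_om_o .$$

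This proves (8).

*Step 2: A cluster is seldom left.* Let $u\in U_o$ and $\rho(v,u)>\eta$. The triangle inequality gives $\rho(v,o)>3\eta/4$. From every state of $U_o$ the chain reaches $o$ with probability at least $1-\eta/4$. Hence the probability of reaching $U_o$ from $v$ is at most

$$\frac{1-3\eta/4}{1-\eta/4}\le1-\frac\eta2 .$$

Thus each traversal of such a link $(u,v)$ is the last exit from $U_o$ with conditional probability at least $\eta/2$. The probability that $U_o$ is visited at all is at most $a_o/(1-\eta/4)\le4a_o/3$. Consequently,

$$\sum_{u\in U_o}\ \sum_{v:\,\rho(v,u)>\eta}f_{uv}\le\frac{8a_o}{3\eta}.$$

*Step 3: Integration over $\eta$.* Multiply the last inequality by $g_o$, sum over the centers, and use $g_u\le g_o$ and (8). This yields

$$\sum_ef_eg_u\,\mathbb 1\{18/g_u\le\eta<\rho(v,u)\}\le\frac{16}{3\eta}(\varepsilon T+B).$$

Multiplying by $2\eta$ and integrating over $(0,1)$, we get

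$$\sum_ef_eg_u\big(\rho(v,u)^2-(18/g_u)^2\big)_+\le\frac{32}{3}(\varepsilon T+B).$$

The $e$th term of (5) is $P_e$ times the $e$th term here, so (5) follows. Finally, (6) follows from (5), because $\sum_{v:P_{uv}\le\varepsilon}a_uP_{uv}^2\le\varepsilon a_u\le\varepsilon m_u/\gamma$ when $g_u\ge\gamma$. ∎

**Remark 3.2:** For the surfer under B1, we may take $\varepsilon=1/d$ and $B=0$, so the right side of (5) is $11\tau$. The elementary estimates $w_e\le g_u/d$ and $\sum_vw_{uv}\le1$ give only $1/(\alpha d)$. The second factor $1/d$ comes from (8). A frequently revisited page belongs to a cluster, and the center of that cluster is re-entered with probability at most $1/d$ per step.

We also need two standard telescoping estimates. The first is the total variance bound used in [11], [12]. The second is an entropy argument of the kind used for harmonic functions in [13]. When $p_u(z)>0$, put $s_e(z)=p_v(z)/p_u(z)$. If $p_u(z)=0$, then $p_v(z)=0$, and such pairs $(e,z)$ are omitted from all sums involving $s_e(z)$. Let $\psi(s)=s\log s-s+1\ge0$.

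**Lemma 3.3:** For the surfer and every function $h$ on $\mathcal V$,

$$\sum_ef_e\big(\bar p_u(h)-p_v(h)\big)^2\le\operatorname{Var}_x(h), \tag{9}$$

$$\sum_{e,z}f_e\,p_u(z)\,\psi(s_e(z))\le\log n. \tag{10}$$

*Proof:* The process equal to $p_{X_t}(h)$ for $t\le\zeta$, and to $h(X_\zeta)$ afterwards, is a bounded martingale. Its increments are orthogonal, so $\sum_ef_e(p_u(h)-p_v(h))^2\le\operatorname{Var}_x(h)$. Since $f_{uv}$ does not depend on $v\in O_u$, replacing $p_u(h)$ by the mean $\bar p_u(h)$ can only decrease this sum. This gives (9).

The left side of (10) equals

$$\sum_{e,z}f_ep_v(z)\log s_e(z)=\mathbb E\sum_{t<\zeta}\log\frac{p_{X_{t+1}}(X_\zeta)}{p_{X_t}(X_\zeta)}\le-\mathbb E\log p_{X_0}(X_\zeta).$$

The last expression is an average of entropies of laws on $n$ points, so it is at most $\log n$. ∎

## IV. ROBUSTNESS UNDER RANDOM BAD LINKS

Let $\Delta_e$ be the change of the PageRank value when the single link $e$ is removed, where $n_u\ge2$. Rank-one formulas for changes at one page are well known; see [14]. We need a version in terms of last exits. Put

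$$\omega_e=w_e+\alpha g_u/n_u\le w_e+1/n_u .$$

These numbers are the probabilities of the links in the random forest generated by Wilson's algorithm [15], with the root page also drawing a link. We do not use this fact.

**Lemma 4.1:** We have $0<\omega_e<1$, and

$$(1-\omega_e)\Delta_e=f_e(\bar p_u-p_v),\qquad\|\Delta_e\|_1\le2a_u\omega_e. \tag{11}$$

*Proof:* Let the surfer choose an outlink before deciding whether to stop. After it chooses $e$, the probability of no further visit to $u$ is $\theta_e=\alpha+(1-\alpha)\rho(v,u)$. Let $q_e$ be the law of the endpoint conditioned on this event.

The quantities $\theta_e$, $q_e$ and $a_u$ do not depend on the other outlinks of $u$. Neither does the contribution to $x$ of the paths avoiding $u$. Since $1/g_u=n_u^{-1}\sum_v\theta_{uv}$, we have

$$\omega_e=\frac{g_u\theta_e}{n_u}=\frac{\theta_e}{\sum_{v'}\theta_{uv'}},\qquad p_u=\sum_v\omega_{uv}q_{uv}.$$

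Removing $e$ therefore replaces $p_u$ by the probability vector $p'=(p_u-\omega_eq_e)/(1-\omega_e)$. Hence

$$\Delta_e=a_u(p'-p_u)=a_u\omega_e(p'-q_e)=\frac{a_u\omega_e}{1-\omega_e}(p_u-q_e),$$

which gives the norm bound. Finally, the identity $\alpha1_{\{u\}}+(1-\alpha)p_v=\theta_eq_e+(1-\theta_e)p_u$ yields $\theta_e(p_u-q_e)=(1-\alpha)(\bar p_u-p_v)$. Together with $a_u\omega_e=m_u\theta_e/n_u$, this proves the first formula. ∎

**Lemma 4.2:** Assume B1 with $d\ge74$.

(a) If $0\le\lambda_e\le2\delta$ and $|\lambda_{uv}-\lambda_{uv'}|\le2\sigma$, then for every $h$,

$$\Big|\sum_e\lambda_e\Delta_e(h)\Big|\le C\delta\tau\|h\|_\infty+C\big(\sigma\alpha^{-1/2}+\delta\tau^{1/2}\big)\operatorname{Var}_x(h)^{1/2}.$$

(b) For every $W\subseteq\mathcal V$, we have $\sum_e\Delta_e(W)^2\le C\tau$.

(c) We have $\displaystyle\sum_{e,z}\min\{|\Delta_e(z)|,\ \Delta_e(z)^2/x_z\}\le C\kappa_0$.

*Proof:* Call $e$ *critical* if $w_e\ge36/n_u$. For such a link, $w_e^2-(18P_e)^2\ge\frac34w_e^2$ and $\omega_e\le\frac{37}{36}w_e$. Thus (5) gives

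$$\sum_{e\text{ critical}}a_u\omega_e^2\le16\tau. \tag{12}$$

Every other link has $\omega_e\le37/d\le1/2$.

(a) Write $\Delta_e=f_e(\bar p_u-p_v)+\omega_e\Delta_e$. By (9) and the Cauchy–Schwarz inequality,

$$\sum_ef_e|\bar p_u(h)-p_v(h)|\le\big(\operatorname{Var}_x(h)/\alpha\big)^{1/2}. \tag{13}$$

The terms $f_e(\bar p_u-p_v)$ sum to zero over the outlinks of each page. In their weighted sum we may therefore replace $\lambda_{uv}$ by $\lambda_{uv}-\min_{v'}\lambda_{uv'}\in[0,2\sigma]$. So these terms contribute at most $2\sigma$ times the right side of (13).

By (11) and (12), the terms $\omega_e\Delta_e$ of the critical links contribute at most $64\delta\tau\|h\|_\infty$. For the other links, $\omega_e|\Delta_e(h)|\le(74/d)f_e|\bar p_u(h)-p_v(h)|$, and (13) applies again.

(b) The critical links contribute at most $64\tau$. All entries of $(1-\alpha)H+(\alpha/n)1_n1_n^T$ are at most $1/d$. Hence $x_u\le1/d$ and $f_e\le\tau$. By (11) and (9), the other links contribute at most $4\tau\operatorname{Var}_x(1_W)\le\tau$.

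(c) Links with $\omega_e>1/2$ are critical, and they contribute at most $\sum2a_u\omega_e\le4\sum a_u\omega_e^2\le64\tau$. For every other link, $|\Delta_e(z)|\le t_1+t_2$, where

$$t_1=2f_e|p_u(z)-p_v(z)|,\qquad t_2=2f_e|\bar p_u(z)-p_u(z)|.$$

The corresponding summand in (c) is at most $4t_1^2/x_z+2t_2$. We have $\|\bar p_u-p_u\|_1\le2\alpha$, $\sum_ef_e\le1/\alpha$, and $x_z\ge a_up_u(z)$. So the sum in (c) is at most $64\tau+8+16\Sigma$, where

$$\Sigma=\sum_{e,z}a_up_u(z)\big[g_uP_e(s_e(z)-1)\big]^2 .$$

To estimate $\Sigma$, condition the surfer on $X_\zeta=z$. The conditioned surfer is a killed Markov chain on $\{u:p_u(z)>0\}$ with transition probabilities $P^z_e=P_es_e(z)$. We mark its quantities by a superscript $z$. Closed paths keep their weights under this conditioning, so $g^z_u=g_u$. The Markov property gives

$$x_za_u^z=a_up_u(z),\qquad x_zf_e^z=f_ep_v(z),\qquad\sum_zx_zT^z=1/\alpha .$$

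It also gives $p_v(z)\rho^z(v,u)=p_v(z)-(1-\rho(v,u))p_u(z)$, and therefore

$$g_uP_e(s_e(z)-1)=w_e^z-w_e\in[-1,1]. \tag{14}$$

If $p_v(z)=0<p_u(z)$, then $\rho(v,u)=1$, and (14) holds with $w_e^z=0$.

Fix $k\ge8$ and divide the pairs $(e,z)$ into three classes.

*Class 1: $s_e(z)>k$.* Since $\psi(s)\ge\frac12s\log k$ for $s>k$, (10) gives

$$B_*:=\sum_{s_e(z)>k}f_ep_v(z)\le\frac{2\log n}{\log k}.$$

By (14), the bracket in $\Sigma$ lies in $[0,1]$ on this class. So the summand is at most $a_up_u(z)g_uP_es_e(z)=f_ep_v(z)$, and the class contributes at most $B_*$.

*Class 2: $s_e(z)\le k$ and $g_u<d/k^2$.* Here $g_uP_e\le k^{-2}$. Also $(s-1)^2\le2k\psi(s)$ on $[0,k]$, because $\psi''(s)=1/s$. By (10), the class contributes at most $2(\log n)/k$.

*Class 3: $s_e(z)\le k$ and $g_u\ge d/k^2$.* By (14), the squared bracket is at most $w_e^2+(w_e^z)^2$. Apply (6) to the surfer with $\varepsilon=1/d$ and $\gamma=d/k^2$. The terms $w_e^2$ then contribute at most $Ck^2\tau$.

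For the terms $(w_e^z)^2$, apply (6) to the chain conditioned on $z$, with the same $\gamma$ and with $\varepsilon=\min\{1,k/d\}$. Every link of this class has $P_e^z\le\varepsilon$. Every link with $P_e^z>\varepsilon$ has $s_e(z)>k$, so $\sum_zx_zB^z\le B_*$. Multiplying (6) by $x_z$ and summing over $z$, we find that these terms contribute at most $Ck^3\tau+11B_*$.

Altogether,

$$\Sigma\le C\Big(k^3\tau+\frac{\log n}{\log k}\Big).$$

Let $b=\tau^{-1}\log n$ and choose $k=8(2+b)^{1/6}$. Since $\sqrt{2+b}\le C(1+b/\log(2+b))$, we obtain $\Sigma\le C\kappa_0$. Finally, $b\le n^3$ implies $\kappa_0\ge1/4$, which absorbs the constant 8. ∎

**Theorem 4.3:** Assume B1 and B2, and let $\tau$ and $\kappa$ be given by (2). For every fixed $W\subseteq\mathcal V$,

$$\mathbb E\big(\tilde x(W)-x(W)\big)^2\le C\Big(\frac{\delta}{\alpha d^2}+\frac{\sigma^2}{\alpha}\Big). \tag{15}$$

For the whole vector,

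$$\tfrac12\,\mathbb E\|\tilde x-x\|_1^2\le\mathbb E\,D(\tilde x,x)\le C\Big(\delta\kappa+\frac{\sigma^2}{\alpha}\Big). \tag{16}$$

*Proof:* For $d<300$, both claims follow from (3) and (4), since $\kappa\ge\tau\ge c/\alpha$. Let $d\ge300$. By (3) and (4), it suffices to prove (16) with $\kappa_0$ in place of $\kappa$.

*Step 1: Removing the links one at a time.* Give each link an independent exponential clock of rate $\lambda_e=-\log(1-\delta_e)$, and declare it bad if its clock rings by time 1. This realizes B2, and the rates satisfy the hypothesis of Lemma 4.2(a).

We follow a truncated process. A link is removed when its clock rings, unless its page $u$ has only $\lceil n_u/4\rceil$ outlinks left. In that case all rates at $u$ are set to zero, which preserves the hypothesis of Lemma 4.2(a). Let $y(t)$ be the PageRank value at time $t$, so that $y(0)=x$.

Every web in this process satisfies B1 with $d/4\ge75$ in place of $d$. This replacement multiplies $\tau$ and $\kappa_0$ by at most 16, so Lemma 4.2 applies at all times. For any function $F$,

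$$\frac{\mathrm d}{\mathrm dt}\mathbb EF(y(t))=\mathbb E\sum_e\lambda_e\big[F(y(t)+\Delta_e)-F(y(t))\big], \tag{17}$$

where the links, the rates and the vectors $\Delta_e$ are those of the current web.

*Step 2: The truncation is harmless.* The truncated web at time 1 differs from the damaged web at page $u$ only on the event $E_u$ that more than $3n_u/4$ of its links are bad. For $i>N/2$,

$$2^N\delta^i(1-\delta)^{N-i}=\big(4\delta(1-\delta)\big)^{N-i}(2\delta)^{2i-N}\le2\delta .$$

Comparison with a fair binomial variable and Hoeffding's inequality therefore give

$$\mathbb P(E_u)\le2\delta\exp(-n_u/8)\le C\delta/d^2 .$$

Let $\hat a_u$ be the probability that the surfer visits $u$ in the truncated web at time 1. The surfers on the two webs can be coupled until they reach a page where the webs differ. Hence $\|\tilde x-y(1)\|_1\le2\sum_u\hat a_u\mathbb 1_{E_u}$. The variable $\hat a_u$ does not depend on the outlinks of $u$, so it is independent of $E_u$. Since $\sum_u\hat a_u\le1/\alpha$,

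$$\mathbb E\|\tilde x-y(1)\|_1\le C\delta\tau. \tag{18}$$

*Step 3: A group of pages.* Put $Y_t=y(t)(W)-x(W)$. By (17) and Lemma 4.2(a), (b),

$$\frac{\mathrm d}{\mathrm dt}\mathbb EY_t^2\le C\delta\tau+C\big(\sigma\alpha^{-1/2}+\delta\tau^{1/2}\big)\mathbb E|Y_t|\le C(\delta\tau+\sigma^2/\alpha)+\mathbb EY_t^2 .$$

Gronwall's inequality and (18) give (15).

*Step 4: The whole vector.* Write $D(y,x)=\sum_z\varphi_z(y_z)$, where

$$\varphi_z(r)=r-3x_z+\frac{4x_z^2}{x_z+r},\qquad\varphi_z'(r)=\frac{(r-x_z)(r+3x_z)}{(r+x_z)^2}\in[-3,1].$$

For $r>0$ and $r+\Delta\ge0$,

$$\varphi_z(r+\Delta)-\varphi_z(r)-\varphi_z'(r)\Delta=\frac{4x_z^2\Delta^2}{(x_z+r)^2(x_z+r+\Delta)}\le\frac{\Delta^2}{r}.$$

The left side is also at most $4|\Delta|$. The function $h(z)=\varphi_z'(y_z)$ satisfies $\|h\|_\infty\le3$ and $\operatorname{Var}_y(h)\le y(h^2)\le9D(y,x)$. With $D_t=D(y(t),x)$, it follows from (17) and Lemma 4.2(a), (c) that

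$$\frac{\mathrm d}{\mathrm dt}\mathbb ED_t\le C\delta\kappa_0+C\big(\sigma\alpha^{-1/2}+\delta\tau^{1/2}\big)\mathbb E\sqrt{D_t}\le C(\delta\kappa_0+\sigma^2/\alpha)+\mathbb ED_t .$$

Finally, $D(\tilde x,x)\le D_1+3\|\tilde x-y(1)\|_1$. Gronwall's inequality and (18) complete the proof. ∎

**Remark 4.4:** For a fixed damping factor such as $\alpha=0.15$, (16) adds nothing to (3). For $\sigma=0$, however, (15) still improves the mean-square bound from $O(\delta)$ to $O(\delta/d^2)$. The gain in (16) concerns small $\alpha$. For example, if $d\ge n^{\epsilon}\alpha^{-1/2}$ with $0<\epsilon\le1$, then $\kappa=O(1/\epsilon)$.

**Remark 4.5:** Suppose that the stochastic approximation algorithm of [2] is run on the damaged web, with a randomization for which it is strongly consistent. Its limit is then $\tilde x$, so (15) and (16) bound its limiting error relative to the intact web.

## V. EXAMPLES

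The examples of this section prove the following converse to Theorem 4.3.

**Theorem 5.1:** There are absolute constants $c,C_0>0$ with the following properties. Let $d\ge1$ be an integer and let $\alpha,\delta\in(0,1/2]$. Each statement asserts the existence of a web with $n$ pages that satisfies B1 and has no dangling pages or self-links.

(i) If $n\ge\max\{C_0d^2,1/(\alpha d)\}$, there is a web on which, with all $\delta_e=\delta$,

$$\mathbb ED(\tilde x,x)\ge c\min\{1,\delta\kappa\}.$$

(ii) Under the same condition, there are a web and a set $W$ for which, with all $\delta_e=\delta$,

$$\mathbb E\big(\tilde x(W)-x(W)\big)^2\ge c\min\{1,\delta/(\alpha d^2)\}.$$

(iii) If $0<\sigma\le\delta$ and $n\ge C_0d/\alpha^2$, there are a web, a set $W$ and probabilities $\delta_e\in\{0,\sigma\}$ for which

$$\mathbb ED(\tilde x,x)\ge\mathbb E\big(\tilde x(W)-x(W)\big)^2\ge c\min\{1,\sigma^2/\alpha\}.$$

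*Proof:* Replacing $d$ by $\max\{d,d_0\}$, for an absolute constant $d_0$, changes $\tau$ and $\kappa$ by bounded factors. After enlarging $C_0$, we may therefore assume that $d$ exceeds any given absolute constant. The inequality $(a-b)^2/(a+b)\ge(a-2b)/3$ gives, for every set $S$,

$$3D(\tilde x,x)\ge x(S)-2\tilde x(S). \tag{19}$$

A *block* is a set of $d+1$ pages, each linking to the other $d$. In Examples 2–4, all pages not otherwise described are *feeders*, which link to $d$ pages of a designated root set. The feeders always make up at least half of the web. Dense clusters joined by few links were used as an obstruction to concentration in [9, Section 7].

**Example 1 (hubs).** Take $d$ hubs, each linking to $d$ private leaves, and let every page other than a hub link to all the hubs. The hubs have total score at least $(1-\alpha)/(2-\alpha)\ge1/3$, so the leaves have total score at least $1/6$.

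Let $S$ be the set of leaves whose only inlink is bad. Each of these has score at most $1/n$ in the damaged web. By (19),

$$3\,\mathbb ED(\tilde x,x)\ge\delta\big(1/6-2d^2/n\big)\ge\delta/12 .$$

This proves (i) when $\kappa<6$.

**Example 2 (a tree of blocks).** Arrange blocks in a complete $k$-ary tree of depth $\ell\ge1$, where $1\le k\le d^2$. Each nonleaf block has one link to each of its children, and at most $d$ of these links leave any one page. The feeders link to the root block. For a small absolute constant $\beta$ chosen below, assume

$$\ell\le64k\tau,\qquad\ell\le1/\delta,\qquad(d+1)\sum_{j=0}^{\ell}k^j\le\beta n. \tag{20}$$

All out-degrees are at most $2d$. A surfer that never stops thus leaves a nonleaf block within two steps with probability at least $k/(4d^2)$, from any of its pages. Starting from a feeder, it reaches a leaf block in at most $1+8\ell d^2/k\le513/\alpha$ steps on average. By Jensen's inequality and $(1-\alpha)^{1/\alpha}\ge1/4$, the leaf blocks have total score at least an absolute constant $c_1\in(0,1)$. Set $\beta=c_1/16$.

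Let $\pi$ be the probability, given the damaged web, that the surfer meets a dangling page. Up to that moment it visits at most $1+(\ell+1)(d+1)\le5\ell d$ distinct pages. Reveal the outlinks of each page at its first visit. This gives $\mathbb E\pi\le5\ell d\,\delta^d\le\beta\delta\ell$ for $d\ge d_0$.

Let $S$ be the union of the blocks separated from the root by a bad tree link. The surfer can enter $S$ from outside only through a dangling page, so $\tilde x(S)\le|S|/n+\pi$. Hence $\mathbb E\tilde x(S)\le2\beta\delta\ell$. On the other hand, each leaf block lies in $S$ with probability $1-(1-\delta)^\ell\ge\delta\ell/2$. By (19),

$$\mathbb ED(\tilde x,x)\ge c_1\delta\ell/12. \tag{21}$$

When $k=1$, let $W$ be the only leaf block. On the event $W\subseteq S$,

$$\big(\tilde x(W)-x(W)\big)^2\ge c_1^2-2c_1\tilde x(W)\ge c_1(c_1-2\beta-2\pi).$$

Taking expectations over this event, we obtain

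$$\mathbb E\big(\tilde x(W)-x(W)\big)^2\ge c_1^2\delta\ell/4. \tag{22}$$

It remains to choose $k$ and $\ell$. The last condition in (20) allows $N=\beta n/(2d)$ blocks. The assumptions on $n$ give $N\ge2\sqrt n$ and $N\ge\beta\tau/2$.

If $\tau\ge1/64$, take $k=1$ and $\ell=\lfloor\min\{64\tau,N-1,1/\delta\}\rfloor$. Then $\ell\ge c\min\{\tau,1/\delta\}$, and (22) proves (ii) in this case. Also, (21) proves (i) when $\tau\ge\log n$, since then $\kappa\le3\tau$.

Now let $\tau<\log n$ and $\kappa\ge6$. Put $b=\tau^{-1}\log n>1$, so that $\kappa_0\le3\log n/\log(2+b)$. Take

$$k=\min\{d^2,\lceil b\rceil\}\ge2,\qquad\ell=\Big\lfloor\min\Big\{k\tau,\ \frac{\log n}{2\log k},\ \frac1\delta\Big\}\Big\rfloor .$$

We have $k\tau\ge\min\{1/\alpha,\log n\}\ge\kappa/3$ and $\log n/(2\log k)\ge\kappa/6$. Hence $\ell\ge1$ and $\ell\ge\frac12\min\{\kappa/6,1/\delta\}$. The tree has at most $2k^\ell\le2\sqrt n$ blocks, so (20) holds. Now (21) completes the proof of (i).

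**Example 3 (two blocks).** Let $\tau<1/64$. Take a root block $R$ and a second block $W$. Add $k=\lfloor1/(64\tau)\rfloor$ exit links from $R$ to $W$, spread evenly so that each page of $R$ has at most $d/32$ of them.

Put $Z=\tilde x(W)$ and $I_e=\mathbb E[Z\mid e\text{ good}]-\mathbb E[Z\mid e\text{ bad}]$. The centered failure indicators are orthogonal, so Bessel's inequality gives

$$\mathbb E\big(Z-x(W)\big)^2\ge\operatorname{Var}Z\ge\delta(1-\delta)\sum_{e\text{ exit}}I_e^2. \tag{23}$$

Let $\mathcal G$ be the event that both of the following hold:

- every page of $R\cup W$ keeps at least $d/4$ links inside its block;
- every ordered pair of pages of $R$, equal or not, is joined by at least $d/8$ surviving paths of length two inside $R$.

This event depends only on links inside the blocks. Hoeffding's inequality gives $\mathbb P(\mathcal G^c)\le Cd^2\exp(-cd)$.

Fix an exit link $e=(u,v)$, and consider a damaged web in which $\mathcal G$ holds and $e$ is good. The surfer quantities below refer to this web. Since $W$ is closed, $p_v(W)=1$. All transition probabilities from $R$ are at most $4/d$. Summing the probabilities of leaving $R$ over time, we get for every $y\in R$

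$$p_y(W)\le\bar p_y(W)\le\frac18+\frac{16k}{\alpha d^2}\le\frac38 .$$

Let $\xi$ be the fraction of all pages that are nondangling feeders. Then $\tilde x(R)\ge5\xi/16$. The variable $\xi$ is independent of the links of the blocks, and $\mathbb E\xi\ge1/4$.

The two-step transition probability from any page of $R$ to $u$ is at least $1/(128d)$. Hence $m_u\ge\tilde x(R)/(128\alpha d)$, and $f_e\ge m_u/(4d)\ge c\xi\tau$. By Lemma 4.1, removing $e$ decreases $Z$ by at least $5f_e/8$. It follows that

$$I_e\ge c\tau\,\mathbb P(\mathcal G)-\mathbb P(\mathcal G^c).$$

Since $\tau\ge d^{-2}$, this gives $I_e\ge c\tau$ for $d\ge d_0$. The right side of (23) is thus at least $c\delta k\tau^2\ge c\delta\tau$, which completes the proof of (ii).

**Example 4 (unequal probabilities).** Put $r=\lceil1/\alpha\rceil$. Take sets $V_{t,j}$ of $d+1$ pages for $0\le j\le t\le2r+1$, with root set $V_{0,0}$. For $t\le2r$, each page of $V_{t,j}$ links to $d$ pages of $V_{t+1,j+1}$ and to $d$ pages of $V_{t+1,j}$. Links of the second kind fail with probability $\sigma$, and no other link in the web fails. The sets $V_{2r+1,j}$ are blocks, and $W$ is the union of those with $j\ge r+1$.

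No page is visited twice before the last level. After averaging over the failures, the increments of $j$ are therefore independent Bernoulli variables. By Jensen's inequality, their mean is

$$q=\mathbb E\,\frac{d}{2d-\operatorname{Bin}(d,\sigma)}\ge\frac1{2-\sigma}\ge\frac12+\frac\sigma4,$$

compared with $1/2$ in the intact web. From every starting page, the probability of ending in $W$ is nondecreasing in this mean. Counting only the surfers that start at feeders, we obtain

$$\mathbb E\tilde x(W)-x(W)\ge\frac{(1-\alpha)^{2r+2}}2\int_{1/2}^{q}(2r+1)\binom{2r}{r}s^r(1-s)^r\,\mathrm ds .$$

The factor in front is at least $c$, and the integrand is at least $c\sqrt r$ for $|s-1/2|\le1/(4\sqrt r)$. So the right side is at least $c\min\{1,\sigma\alpha^{-1/2}\}$. Jensen's inequality and (4) give (iii). ∎

**Remark 5.2:** The randomness of the failures is essential. In the web of Example 3, give each page of $R$ exactly $\lceil\alpha d\rceil$ exit links instead. The exit-time estimate of Example 2 shows that $x(W)\ge c$. Removing these links deprives each page of at most a proportion $\alpha+1/d$ of its outlinks, and leaves $\tilde x(W)=(d+1)/n$. Thus for a worst-case choice of bad links, a proportion of order $\alpha$ is already harmful, however large $d$ is.

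## VI. CONCLUSIONS

The effect of the number of outlinks on the robustness of PageRank has been determined, up to absolute constants, for independent link failures in the parameter ranges of Theorem 5.1. With equal failure probabilities, the factor $1/\alpha$ of the standard bound becomes $1/(\alpha d^2)$ for the mean-square change of a group score. It becomes $\kappa$ for the squared Hellinger change of the whole vector.

The constants have not been optimized. For the worst-case value of $\mathbb E\|\tilde x-x\|_1$, the results identify exactly when it tends to zero, but they locate its order only between $\delta\kappa$ and $\sqrt{\delta\kappa}$. The sharp order for $n<C_0d^2$ or $\alpha<1/(nd)$ is also left open, as is the case in which all links pointing to a failed server go bad together.
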